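# AVERAGE PERFORMANCE OF THE SPARSEST APPROXIMATION IN AN OBLIQUE BASIS

Claude

*Autonomous unpublished manuscript*

□ *Let $A$ be a basis of $\mathbb{R}^N$, let $d$ be uniformly distributed in a ball of a norm $\delta$, and let $Z$ be the number of zero entries of the sparsest $u$ such that $\|Au-d\|_2\le\tau$. Malgouyres and Nikolova computed the first-order term $x$ of $\mathbb{E}Z$ as $\tau\to0$. We ask whether, for a given $x$, an oblique basis can do better than an orthonormal one in high dimension. If $\delta$ is an $\ell_p$ norm of the coefficients, we prove that $\mathbb{E}Z\le e^{1/(p(N-1))}(3x^2)^{1/3}$ for every basis and every tolerance. Orthonormal bases show that the constant $3$ is sharp. If $\delta$ is the Euclidean norm, this law fails: for every small tolerance we construct bases in which isotropic data have more zero coefficients than in any orthonormal basis, by an amount proportional to $N$. We also improve the known upper bound for this case. The first proof yields a sharp transference inequality: the mean squared distance to a lattice is at least one twelfth of the sum of the inverse squared successive minima of its dual.*

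**Keywords** Average performance; Best K-term approximation; Hyperplane arrangements; $\ell_0$ norm; Lattice quantizers; Sparse representations.

**AMS Subject Classification** Primary 41A46, 60D05; Secondary 11H60, 52C35, 94A12.

## 1. INTRODUCTION

### 1.1. The Sparsest Approximation in a Basis

Let $A$ be an invertible $N\times N$ real matrix, $N\ge2$. We call it a basis. Given $d\in\mathbb{R}^N$ and $\tau>0$, consider

$$(\mathscr{P}_d):\qquad \text{minimize } \ell_0(u)\quad\text{subject to}\quad\|Au-d\|\le\tau,$$

where $\|\cdot\|$ is the Euclidean norm and $\ell_0(u)$ counts the nonzero entries of $u$. We study the number of coefficients saved,

$$Z\overset{\text{def}}{=}N-\operatorname{val}(\mathscr{P}_d),$$

when $d$ is uniform in the ball $B_\delta(\theta)$ of radius $\theta$ for a norm $\delta$. We write $\varepsilon=\tau/\theta$.

Malgouyres and Nikolova [9] proved that, as $\varepsilon\to0$ with everything else fixed,

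$$\mathbb{P}(\operatorname{val}(\mathscr{P}_d)\le K)\sim\frac{\mathbf{C}_K}{\mathbb{L}^N(B_\delta(1))}\,\varepsilon^{N-K}.$$

Here $\mathbb{L}^N$ is the Lebesgue measure and the $\mathbf{C}_K$ are explicit geometric constants. They deduced that

$$\mathbb{E}Z=x+o(\varepsilon),\qquad x\overset{\text{def}}{=}\frac{\mathbf{C}_{N-1}}{\mathbb{L}^N(B_\delta(1))}\,\varepsilon .\tag{1}$$

They proposed to rate a model by its constants $\mathbf{C}_K$, and left open the dependence of the remainders on $N$.

### 1.2. Can Obliqueness Improve the Average Performance?

Formula (1) describes a regime where a coefficient is rarely saved. When many are saved, but still a small fraction of $N$, an orthonormal basis with $\delta=\|\cdot\|_p$ obeys a different law (Proposition 3):

$$Z\approx m_0\overset{\text{def}}{=}(3x^2)^{1/3}.$$

The number $x$ is a sum of one term for each hyperplane spanned by $N-1$ columns of $A$. It does not record how these hyperplanes interact. This suggests the following question.

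> *For a given $x$, can an oblique basis save more than $(1+o(1))\,m_0$ coefficients?*

The question is plainest when $\delta$ is Euclidean. Then all bases have the same constants $\mathbf{C}_K$, for every $K$ [9, section 7], and we are asking whether an orthonormal basis is the best one for white noise.

### 1.3. Known Comparisons

For isotropic data, bounds valid for every dictionary are given in [1, 4, 9, 11]. They rest on the number of available subspaces. For a basis, letting $N\to\infty$ and then $\varepsilon\to0$, the bounds of [9, 11] give

$$Z\le(1+o(1))\,(\pi e^3/6)^{1/3}\,m_0\approx2.19\,m_0.\tag{2}$$

Random dictionaries are analyzed by the replica method in [12].

The two extreme sparsities have been studied separately. For the one-term approximation of white noise, orthonormal bases minimize the mean squared error, by Šidák's inequality [14]. For $N-1$ terms, the error is the smallest of $N$ correlated Gaussian moduli. An example of van Handel, reported in [7], shows that independence is then not optimal. Kunisky [6] found a better configuration, a regular fan of hyperplanes. These examples concern a single saved coefficient, and Remark 3 explains why repeating them does not answer our question.

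The Mallat–Zeitouni problem [5, 8, 10] compares orthonormal bases with each other. For white noise they are all equivalent.

### 1.4. Framework and Notations

The columns of $A$ are $a_1,\dots,a_N$ and the rows of $A^{-1}$ are $b_1,\dots,b_N$. For $S\subset\{1,\dots,N\}$, $P_S$ is the orthogonal projection onto $\operatorname{span}\{b_i:i\in S\}$. Thus $\|P_Sd\|$ is the distance from $d$ to $\operatorname{span}\{a_i:i\notin S\}$, and

$$Z=\max\{\#S:\|P_Sd\|\le\tau\}.$$

The expression of $\mathbf{C}_{N-1}$ in [9] amounts to

$$x=2\tau\sum_{i=1}^N\rho_i,\qquad \rho_i=\frac{\mathbb{L}^{N-1}(b_i^\perp\cap B_\delta(\theta))}{\mathbb{L}^N(B_\delta(\theta))},\tag{3}$$

which may be taken as the definition of $x$. Note that $\rho_i$ is the density at $0$ of $\langle b_i,d\rangle/\|b_i\|$. By scaling, we take $\theta=1$ and $\tau=\varepsilon$ in all proofs.

Let $\alpha(k)$ be the volume of the Euclidean unit ball of $\mathbb{R}^k$, with $\alpha(0)=1$. When $\delta$ is Euclidean, every basis has

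$$x=2N\varepsilon\,\frac{\alpha(N-1)}{\alpha(N)},\qquad \frac{m_0}{N}\to\Big(\frac{6\varepsilon^2}{\pi}\Big)^{1/3}\quad\text{as }N\to\infty.\tag{4}$$

For $\lambda>0$ we use the penalized value

$$\Phi_{A,\lambda}(d)\overset{\text{def}}{=}\max_u\big\{\lambda(N-\ell_0(u))-\|Au-d\|^2\big\}=\max_S\big\{\lambda\,\#S-\|P_Sd\|^2\big\}.\tag{5}$$

We return to $(\mathscr{P}_d)$ through the elementary identity

$$\min_{\lambda>0}\Big(\frac{\kappa_1}{\lambda}+\kappa_2\sqrt\lambda\Big)=\Big(\frac{27}{4}\kappa_1\kappa_2^2\Big)^{1/3},\qquad\kappa_1,\kappa_2>0.\tag{6}$$

The letter $g$ denotes a standard Gaussian vector, and $s_+=\max\{s,0\}$.

### 1.5. Our Contribution

The answer depends on $\delta$.

- If $\delta(d)=\|A^{-1}d\|_p$, the answer is no. Theorem 1 states that for every basis and every tolerance,
$$\mathbb{E}Z\le e^{1/(p(N-1))}\,m_0 .$$
No assumption on coherence or conditioning is needed.
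- If $\delta$ is Euclidean, the answer is yes. For every $\varepsilon\le10^{-7}$, Theorem 2 gives bases such that $Z\ge(1+2\cdot10^{-6})\,m_0$ with probability tending to one. The factor is very close to one, but it persists as $N\to\infty$ and is uniform in $\varepsilon$. In contrast, for fixed $N$ and $\varepsilon\to0$, the second-order term of $\mathbb{E}Z$ is largest exactly for orthogonal bases (Proposition 4).
- If $\delta$ is Euclidean, every basis satisfies $\mathbb{E}Z\le1.63\,m_0+6$ (Theorem 3). This improves (2) and holds for all $N$ and $\varepsilon$.

The inequality behind Theorem 1 also gives the lattice inequality announced in the abstract (Corollary 1).

## 2. PRELIMINARIES ON PERIODIC FAMILIES OF HYPERPLANES

### 2.1. Motivation

In (5), a reward $\lambda$ is paid for each hyperplane $b_i^\perp$ that contains the approximation. An isolated hyperplane contributes $\int(\lambda-s^2)_+\,ds=\frac43\lambda^{3/2}$ per unit area. Oblique hyperplanes can cooperate, since one displacement may approach several of them. We show that in a periodic model they gain nothing from this on average.

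Let $L=A\mathbb{Z}^N$. The mean of an $L$-periodic function $F$ is $\mathbb{M}[F]=\int_{[0,1]^N}F(Aw)\,dw$.

### 2.2. Measuring Sets of Near-Minimizers

The next proof shifts a parabola and uses stationarity. This device is familiar from the study of the location of maxima of stationary processes; see, e.g., [13].

**Lemma 1.** *Let $F$ be continuous and $L$-periodic, and let $\nu$ be a unit vector. Put*

$$\check F(z)=\min_{s\in\mathbb{R}}\{F(z+s\nu)+s^2\},\qquad \Psi(z,s)=F(z+s\nu)+s^2-\check F(z).$$

*For $\lambda\ge0$, the function $G(z)=\int_{\mathbb{R}}(\lambda-\Psi(z,s))_+\,ds$ satisfies $\mathbb{M}[G]\le\frac43\lambda^{3/2}$.*

*Proof.* For $t>0$, the set $E_t(z)=\{s:\Psi(z,s)\le t^2\}$ is compact and nonempty. Let $s_1$ be its minimum and $s_2$ its maximum. Then

$$\begin{aligned}\check F(z+t\nu)&\le F(z+s_2\nu)+(s_2-t)^2\le\check F(z)+2t^2-2ts_2,\\ \check F(z-t\nu)&\le F(z+s_1\nu)+(s_1+t)^2\le\check F(z)+2t^2+2ts_1 .\end{aligned}$$

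Adding these inequalities gives

$$2t\,\mathbb{L}^1(E_t(z))\le 2t(s_2-s_1)\le4t^2+2\check F(z)-\check F(z+t\nu)-\check F(z-t\nu).$$

The function $\check F$ is continuous and periodic, so its translates all have the same mean. Hence $\mathbb{M}[\mathbb{L}^1(E_t(\cdot))]\le2t$. Since $\Psi\ge0$, we have $G(z)=\int_0^\lambda\mathbb{L}^1(E_{\sqrt\mu}(z))\,d\mu$. Therefore $\mathbb{M}[G]\le\int_0^\lambda2\sqrt\mu\,d\mu=\frac43\lambda^{3/2}$. □

### 2.3. Adding the Families One at a Time

**Proposition 1.** *Let $\lambda_1,\dots,\lambda_N\ge0$. For $0\le j\le N$ define*

$$r_j(y)=\sum_{i\le j}\lambda_i\mathbf{1}\{\langle b_i,y\rangle\in\mathbb{Z}\},\qquad F_j(z)=\sup_{y\in\mathbb{R}^N}\{r_j(y)-\|z-y\|^2\}.$$

*Then*

$$\mathbb{M}[F_N]\le\frac43\sum_{i=1}^N\lambda_i^{3/2}\|b_i\|.$$

*Proof.* Each $F_j$ is $L$-periodic. It is continuous because $F_j+\|\cdot\|^2$ is finite and convex. As $F_0=0$, it suffices to show that

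$$\mathbb{M}[F_j]-\mathbb{M}[F_{j-1}]\le\tfrac43\lambda_j^{3/2}\|b_j\|.\tag{7}$$

Use the notations of Lemma 1 with $F=F_{j-1}$, $\nu=b_j/\|b_j\|$ and $\lambda=\lambda_j$. Since $\langle b_i,a_j\rangle=0$ for $i<j$, the function $r_{j-1}$ is invariant under all translations along $a_j$. So are $F$ and $G$.

Let $H=b_j^\perp$. For $z=q+s\nu$ with $q\in H$, put $\Delta(z)=(\lambda_j-\Psi(q,s))_+$. If $y\in H$, then for every $s'\in\mathbb{R}$,

$$r_{j-1}(y)-\|q-y\|^2-s'^2\le F(q+s'\nu).$$

Thus $r_{j-1}(y)-\|q-y\|^2\le\check F(q)$, and

$$r_j(y)-\|z-y\|^2\le\lambda_j+\check F(q)-s^2\le F(z)+\Delta(z).$$

If $y\in H+ka_j$ with $k\in\mathbb{Z}$, periodicity gives the same bound with $\Delta(z-ka_j)$. For all other $y$ we have $r_j(y)=r_{j-1}(y)$. Consequently,

$$F_j(z)\le F(z)+\sum_{k\in\mathbb{Z}}\Delta(z-ka_j).$$

Let $\Pi\subset H$ be the parallelepiped spanned by the $a_i$, $i\ne j$. The function $\Delta$ is invariant under $L\cap H$. Both $\Pi+\mathbb{R}a_j$ and $\Pi+\mathbb{R}\nu$ are fundamental domains of $L\cap H$ in $\mathbb{R}^N$. Therefore

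$$|\det A|\,\big(\mathbb{M}[F_j]-\mathbb{M}[F]\big)\le\int_{\Pi+\mathbb{R}a_j}\Delta=\int_{\Pi+\mathbb{R}\nu}\Delta=\int_\Pi G=\mathbb{L}^{N-1}(\Pi)\,\mathbb{M}[G].$$

The last equality uses the invariance of $G$ along $a_j$. Since $\mathbb{L}^{N-1}(\Pi)=\|b_j\|\,|\det A|$, Lemma 1 yields (7). □

**Corollary 1.** *Let $\Lambda\subset\mathbb{R}^N$ be a lattice of full rank and let $I(\Lambda)$ be the mean of $\operatorname{dist}(\cdot,\Lambda)^2$. For any linearly independent $b_1,\dots,b_N$ in the dual lattice,*

$$I(\Lambda)\ge\frac1{12}\sum_{i=1}^N\frac1{\|b_i\|^2}.$$

*In particular, the $\|b_i\|$ may be the successive minima of the dual lattice. Equality holds when the $b_i$ form an orthogonal basis of the dual lattice.*

*Proof.* Let $A^{-1}$ have rows $b_i$. Then $\Lambda\subset L$, so $I(\Lambda)\ge I(L)$. Restricting $y$ to $L$ shows that $F_N\ge\sum_i\lambda_i-\operatorname{dist}(\cdot,L)^2$. Proposition 1 gives

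$$I(L)\ge\sum_i\Big(\lambda_i-\frac43\lambda_i^{3/2}\|b_i\|\Big).$$

Take $\lambda_i=1/(4\|b_i\|^2)$. In the orthogonal case, the Voronoi cell is a box with sides $1/\|b_i\|$, which gives equality. □

**Remark 1.** Wang [15, Theorem 1.4 and section 3] recently bounded $I(\Lambda)$ in terms of independent dual vectors, in work on the tau invariant. That argument estimates covariance minors of random vectors with density at most one. The cube is not extremal for such estimates, since a ball of the same volume has smaller covariance. Proposition 1 avoids this loss and gives the optimal constant. The lattice $D_N$, $N\ge4$, nearly attains it: the bound is $N/12$, while $I(D_N)=N/12+1/(2N+2)$ [3, chapter 21].

## 3. DATA ADAPTED TO THE BASIS

**Proposition 2.** *Let $X\in\mathbb{R}^N$ have independent entries. Assume that their densities $f_i$ are even, nonincreasing on $[0,\infty)$ and continuous at $0$. Then for every basis $A$ and every $\lambda>0$,*

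$$\mathbb{E}\,\Phi_{A,\lambda}(AX)\le\frac43\lambda^{3/2}\sum_{i=1}^Nf_i(0)\|b_i\|.$$

*Proof.* If $X$ is uniform on $[-\frac12,\frac12]^N$, then $AX$ is uniform on a fundamental domain of $L$. With all $\lambda_i=\lambda$ we have $\Phi_{A,\lambda}\le F_N$, and Proposition 1 applies.

In general, each $f_i$ is a mixture of centered uniform densities (Khinchine's representation). Thus $X_i=W_iV_i$ in law, where all factors are independent, $V_i$ is uniform on $[-\frac12,\frac12]$, $W_i>0$ and $\mathbb{E}W_i^{-1}=f_i(0)$. Replacing $a_i$ by $W_ia_i$ leaves $\Phi_{A,\lambda}$ unchanged and replaces $b_i$ by $b_i/W_i$. Apply the first case conditionally on the $W_i$ and take the expectation. □

**Theorem 1.** *Let $A$ be any basis, $1\le p\le\infty$ and $\delta(d)=\|A^{-1}d\|_p$. For all $\tau,\theta>0$,*

$$\mathbb{E}\operatorname{val}(\mathscr{P}_d)\ge N-e^{1/(p(N-1))}\left(\frac{\sqrt3\,\mathbf{C}_{N-1}}{\mathbb{L}^N(B_\delta(1))}\,\frac\tau\theta\right)^{2/3}.$$

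*Equivalently, $\mathbb{E}Z\le e^{1/(p(N-1))}m_0$. For $p=\infty$ the exponential factor is $1$.*

*Proof.* Write $d=AU$ with $U$ uniform in the unit ball of $\ell_p$. We use the standard link between this ball and a product measure (see, e.g., [2]).

For $p<\infty$, let $R>0$ be independent of $U$, with density proportional to $r^{N+p-1}e^{-r^p}$. Then $X=RU$ has density proportional to

$$\int_{\|v\|_p}^\infty pr^{p-1}e^{-r^p}dr=e^{-\|v\|_p^p}.$$

For $p=\infty$, let $R=1$. In both cases the entries of $X$ are independent, with a common density $f$ as in Proposition 2. The density of $U_i$ at $0$ is $f(0)/\mathbb{E}R^{-1}$, so (3) reads

$$x=\frac{2\tau f(0)}{\mathbb{E}R^{-1}}\sum_i\|b_i\|.\tag{8}$$

If $u$ solves $(\mathscr{P}_d)$, testing (5) with $Ru$ gives $\Phi_{A,\lambda}(AX)\ge\lambda Z-R^2\tau^2$. By Proposition 2 and (8),

$$\mathbb{E}Z\le\frac{\tau^2\,\mathbb{E}R^2}{\lambda}+\frac{2x\,\mathbb{E}R^{-1}}{3\tau}\sqrt\lambda\qquad\text{for all }\lambda>0.$$

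By (6), $(\mathbb{E}Z)^3\le3x^2\,\mathbb{E}R^2\,(\mathbb{E}R^{-1})^2$. This settles the case $p=\infty$.

For $p<\infty$, put

$$h(k)=\log\mathbb{E}R^k=\log\Gamma\Big(1+\frac{N+k}p\Big)-\log\Gamma\Big(1+\frac Np\Big).$$

We have $(\log\Gamma)''(1+s)=\sum_{j\ge1}(s+j)^{-2}\le1/s$ for $s>0$. Hence $h''\le1/(p(N-1))$ on $[-1,2]$. Taylor's formula at $0$ gives

$$\mathbb{E}R^2\,(\mathbb{E}R^{-1})^2=e^{h(2)+2h(-1)}\le e^{3/(p(N-1))},\tag{9}$$

and the theorem follows. □

The next statement, proven in Appendix A.1, shows that the constant is sharp for every $p$.

**Proposition 3.** *Let $A$ be orthonormal and $\delta(d)=\|A^{-1}d\|_p$. Let $N\to\infty$, with tolerances such that $m_0/N\to\beta\in(0,1)$. Then $Z/m_0$ converges in probability to a constant $\chi_p(\beta)\le1$. Moreover $\chi_\infty(\beta)=1$, and $\chi_p(\beta)\to1$ as $\beta\to0$ for every $p$.*

**Remark 2.** After the change of variables $d\mapsto A^{-1}d$, Theorem 1 concerns the canonical basis, data in an $\ell_p$ ball, and an arbitrary Hilbert norm as data fidelity. It shows that $\mathbf{C}_{N-1}$ limits the performance of all these norms at every tolerance.

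## 4. ISOTROPIC DATA: ORTHONORMAL BASES ARE NOT OPTIMAL

In sections 4 and 5, $\delta$ is the Euclidean norm.

### 4.1. The Expansion in Fixed Dimension

**Proposition 4.** *Let $\vartheta_{ij}$ be the angle between $b_i$ and $b_j$. For a fixed basis, as $\varepsilon\to0$,*

$$\mathbb{E}Z=x-\frac{N\varepsilon^2}{2\pi}\sum_{i<j}\Big(\frac4{\sin\vartheta_{ij}}-\pi\Big)+O(\varepsilon^3).$$

The proof is in Appendix A.2. Thus every oblique pair of hyperplanes causes a loss. We now show that well-placed triples can outweigh it.

### 4.2. An Arrangement of Lines

Let $\mathcal{L}$ be a locally finite family of affine lines in $\mathbb{R}^2$, no three concurrent, and let $V$ be its set of vertices. Define

$$\begin{aligned}\phi_{\mathcal L}(z)&\overset{\text{def}}{=}\max_{y}\big\{\#\{\ell\in\mathcal L:y\in\ell\}-\|z-y\|^2\big\}\\&=\max\Big\{0,\ 1-\operatorname{dist}\big(z,\textstyle\bigcup\mathcal L\big)^2,\ 2-\operatorname{dist}(z,V)^2\Big\}.\end{aligned}\tag{10}$$

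For a single line we write $\phi_\ell$.

Let $\nu_1,\nu_2,\nu_3$ be unit vectors with sum zero. The kagome arrangement $\mathcal K$ consists of the lines

$$\{z:\langle\nu_i,z\rangle=\sqrt3\,k\},\qquad i=1,2,3,\quad k\text{ odd}.$$

No three are concurrent, because three odd integers cannot sum to zero. For even $n\ge2$, let $\mathcal K_n$ consist of the $3n$ lines with $|k|<n$. For instance, $\mathcal K_2$ is a hexagram.

**Lemma 2.** *The function $\Delta_n=\phi_{\mathcal K_n}-\sum_{\ell\in\mathcal K_n}\phi_\ell$ satisfies $|\Delta_n|\le2$ and vanishes for $\|z\|>2\sqrt3\,n$. Moreover,*

$$\int_{\mathbb{R}^2}\Delta_n=\frac34\gamma n^2,\qquad\gamma\overset{\text{def}}{=}\frac{4\pi}3+\frac{20\sqrt3}9-8>0.0377.$$

So these lines earn more together than separately. Proposition 1 does not apply to them, since $\nu_1,\nu_2,\nu_3$ are linearly dependent.

Under a Gaussian weight, the lines lose a little because they miss the origin. For a pattern of small width, the relative loss is quadratic in the width, whereas the relative gain is linear. Put

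$$c_0=\frac4{3\sqrt{2\pi}},\qquad\eta=3.3\cdot10^{-6}.$$

**Lemma 3.** *For every $0<t\le10^{-4}$ there is an even $n\ge2$ such that*

$$\mathbb{E}\,\phi_{\mathcal K_n}(g/t)>3n\,(1+\eta)\,c_0t.$$

The two lemmas are proven in Appendices A.3 and A.4.

### 4.3. From Lines to Bases

The lines above are affine and dependent, whereas a basis provides independent linear hyperplanes. We remove the offsets with one extra coordinate, shared by many copies of the plane. We then remove the dependence by a perturbation.

**Proposition 5.** *For every $0<\lambda\le10^{-8}$ there are an integer $N_0$ and a basis $A_0$ of $\mathbb{R}^{N_0}$ such that*

$$\mathbb{E}\,\Phi_{A_0,\lambda}(g)>(1+\eta)\,c_0\lambda^{3/2}N_0.\tag{11}$$

*Proof.* Let $t=\sqrt\lambda$ and take $n$ from Lemma 3. Write the lines of $t\mathcal K_n$ as $\{\langle\nu_\ell,\cdot\rangle=h_\ell\}$. For an integer $q\ge1$, let $N_0=1+3nq$. Split $y\in\mathbb{R}^{N_0}$ as $(y_0,y_1,\dots,y_q,y')$, with $y_0\in\mathbb{R}$ and $y_1,\dots,y_q\in\mathbb{R}^2$. Let $B$ be the square matrix whose rows are the linear forms

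$$y\mapsto y_0,\qquad y\mapsto\langle\nu_\ell,y_j\rangle-h_\ell\,y_0\quad(\ell\in t\mathcal K_n,\ 1\le j\le q).$$

For any $N_0\times N_0$ matrix $B'$, define

$$\tilde\Phi_{B'}(d)=\max_S\{\lambda\,\#S-\|P_Sd\|^2\}.$$

Here $S$ runs over the linearly independent sets of rows of $B'$, including the empty set, and $P_S$ projects onto their span. If $B'$ is invertible, this is $\Phi_{(B')^{-1},\lambda}(d)$. An independent set of rows stays independent under small perturbations, and its projection varies continuously. Hence $\tilde\Phi_{B'}(d)$ is nonnegative and lower semicontinuous in $B'$.

Given $g$, choose $y_0=1$ and $y'=g'$. Choose $y_j$ so that $y_j/t$ attains the maximum defining $\phi_{\mathcal K_n}(g_j/t)$. Let $S$ be the set of rows of $B$ that vanish at $y$. For each $j$, it contains at most two rows, and their normals $\nu_\ell$ are independent. So $S$ is independent. Also $\|P_Sg\|=\|P_S(g-y)\|\le\|g-y\|$. It follows that

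$$\tilde\Phi_B(g)\ge\lambda\sum_{j=1}^q\phi_{\mathcal K_n}(g_j/t)-(g_0-1)^2 .$$

The last term has mean $2$. By the strict inequality in Lemma 3, $\mathbb{E}\tilde\Phi_B(g)$ exceeds the right side of (11) when $q$ is large. Fix such a $q$ and take invertible matrices $B_k\to B$. Fatou's lemma gives

$$\liminf_k\mathbb{E}\tilde\Phi_{B_k}(g)\ge\mathbb{E}\tilde\Phi_B(g).$$

Thus $A_0=B_k^{-1}$ satisfies (11) for large $k$. □

**Theorem 2.** *Let $\delta$ be Euclidean and fix $\tau/\theta=\varepsilon\in(0,10^{-7}]$. There are bases $A_N$ of $\mathbb{R}^N$ for which*

$$\mathbb{P}\big(\operatorname{val}(\mathscr{P}_d)\le N-(1+2\cdot10^{-6})\,m_0\big)\to1\qquad\text{as }N\to\infty.$$

*For orthonormal bases, the same probability tends to $0$. The $A_N$ can be chosen block diagonal, with block sizes and condition numbers bounded independently of $N$.*

*Proof.* The statement on orthonormal bases follows from (4) and Proposition 3 with $p=2$.

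Call $(\beta,D)\in\mathbb{R}^2$ *achievable* if there are a basis $A_0$ of some $\mathbb{R}^{N_0}$ and a measurable map $u$ such that

$$\mathbb{E}[N_0-\ell_0(u(g))]\ge\beta N_0,\qquad\mathbb{E}\|A_0u(g)-g\|^2\le DN_0 .$$

Let $\mathcal R$ be the closure of the set of achievable pairs. Block diagonal sums realize rational convex combinations, so $\mathcal R$ is convex. It contains $(0,0)$ and $(1,1)$, and it is stable under decreasing $\beta$ or increasing $D$. Put

$$\sigma(\lambda)=\sup_{(\beta,D)\in\mathcal R}(\beta-D/\lambda),\qquad\beta_1=(1+\eta)^{2/3}\Big(\frac{6\varepsilon^2}\pi\Big)^{1/3}.$$

We claim that

$$\beta_1-\varepsilon^2/\lambda\le\sigma(\lambda)\qquad\text{for all }\lambda>0.\tag{12}$$

For $\lambda\le10^{-8}$, Proposition 5 gives $\sigma(\lambda)\ge(1+\eta)c_0\sqrt\lambda$. Then (12) follows from (6), because $27c_0^2/4=6/\pi$. For larger $\lambda$, note that $\sigma$ is nondecreasing, since $D\ge0$ on $\mathcal R$. Hence $\sigma(\lambda)\ge10^{-4}c_0>5\cdot10^{-5}>\beta_1$.

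Suppose that $(\beta_1,\varepsilon^2)\notin\mathcal R$. By separation, there are $\lambda,\mu\in\mathbb{R}$ with

$$\lambda\beta_1-\mu\varepsilon^2>\sup_{\mathcal R}(\lambda\beta-\mu D).$$

The stability of $\mathcal R$ forces $\lambda,\mu\ge0$. The point $(0,0)$ forces $\lambda>0$. The point $(1,1)$ forces $\mu>0$, since $\beta_1<1$. Dividing by $\lambda$ contradicts (12) at $\lambda/\mu$. So $(\beta_1,\varepsilon^2)\in\mathcal R$.

Now $(1+\eta)^{2/3}>1+2.1\cdot10^{-6}$. Moving slightly towards $(0,0)$, we find an achievable pair with

$$D<\varepsilon^2,\qquad\beta>(1+2\cdot10^{-6})(6\varepsilon^2/\pi)^{1/3}.$$

Let $A_0$ and $u$ achieve it. Let $A_N$ consist of $\lfloor N/N_0\rfloor$ diagonal blocks equal to $A_0$, completed by an identity block. Apply $u$ to each full block of $g\in\mathbb{R}^N$ and keep the remaining entries. By the law of large numbers, the resulting vector $v$ satisfies, with $o(1)$ terms tending to zero in probability,

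$$N-\ell_0(v)\ge(\beta-o(1))N,\qquad\|A_Nv-g\|^2\le(D+o(1))\|g\|^2 .$$

A uniform point of the unit ball can be written $d=rg/\|g\|$ with a random $r\le1$. So $rv/\|g\|$ is feasible for $(\mathscr{P}_d)$ with probability tending to one. We conclude by (4). □

**Remark 3.** A fan of $n\ge2$ lines through the origin, as in [6], cannot replace $\mathcal K_n$. Put $W=(2-\|z\|^2)_+$. Then $\phi_{\mathcal L}\le W+\sum_\ell(\phi_\ell-W)_+$. For two orthogonal lines, both sides equal $\phi_\ell+\phi_{\ell'}$. Taking means under a rotation invariant law and using $(\phi_\ell-W)_+\le\phi_\ell$ for the other $n-2$ lines, we get $\mathbb{E}\phi_{\mathcal L}\le n\,\mathbb{E}\phi_\ell$. The right side is the value of $n$ orthogonal hyperplanes.

## 5. ISOTROPIC DATA: A BOUND FOR EVERY BASIS

The bound (2) counts the feasible sets $S$ of one size. We use the fact that all subsets of a feasible set are feasible. The control of initial products by density bounds is similar to a step in [15, section 3].

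**Theorem 3.** *Let $\delta$ be Euclidean and $m_*=(\pi e/2)^{1/3}m_0<1.63\,m_0$. For every basis, all $\tau,\theta>0$ and every integer $m\ge m_*$,*

$$\mathbb{P}(\operatorname{val}(\mathscr{P}_d)\le N-m)\le e^{-(m-m_*)/6}.$$

*In particular, $\mathbb{E}Z\le m_*+6$.*

*Proof.* Let $\rho=\alpha(N-1)/\alpha(N)$. The ratio $\alpha(k)/\alpha(k-1)=\int_{-1}^1(1-s^2)^{(k-1)/2}ds$ decreases with $k$. Hence the coordinates of $d$ along any $j$ fixed orthonormal vectors have a joint density at most $\alpha(N-j)/\alpha(N)\le\rho^j$.

Assume that $P=\mathbb{P}(Z\ge m)>0$. On this event, let $S$ be the first set, in a fixed order, with $\#S=m$ and $\|P_Sd\|\le\tau$. Draw a uniformly random ordering $(i_1,\dots,i_m)$ of $S$. Let $\xi_1,\dots,\xi_m$ be the coordinates of $d$ along the Gram–Schmidt orthonormalization of $b_{i_1},\dots,b_{i_m}$. Put $s_l=\mathbb{E}[\xi_l^2\mid Z\ge m]$, so that $\sum_ls_l\le\tau^2$.

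There are at most $N^j$ possible values of $(i_1,\dots,i_j)$. Given $d$, each has probability at most $1/(m(m-1)\cdots(m-j+1))$. So, conditionally on $Z\ge m$, the density of $(\xi_1,\dots,\xi_j)$ is at most

$$\frac1P\prod_{l=1}^j\frac{N\rho}{m-l+1}.$$

Its differential entropy is at least minus the logarithm of this number, and at most $\frac12\sum_{l\le j}\log(2\pi es_l)$. Therefore

$$\sum_{l\le j}\log\frac{s_l}{c_l}\ge2\log P\quad(1\le j\le m),\qquad c_l\overset{\text{def}}{=}\frac{(m-l+1)^2}{2\pi eN^2\rho^2}.$$

The $c_l$ are positive and decreasing, so summation by parts gives $\sum_lc_l\log(s_l/c_l)\ge2c_1\log P$. Since $s\ge c+c\log(s/c)$,

$$\tau^2\ge\sum_lc_l+2c_1\log P\ge\frac{m^3+6m^2\log P}{6\pi eN^2\rho^2}.$$

By (4), $6\pi eN^2\rho^2\tau^2=m_*^3$. Thus $6\log P\le-(m^3-m_*^3)/m^2\le-(m-m_*)$. Finally,

$$\mathbb{E}Z=\sum_{m\ge1}\mathbb{P}(Z\ge m)\le\int_0^\infty\min\{1,e^{-(s-m_*)/6}\}\,ds=m_*+6.\qquad□$$

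## 6. CONCLUSION AND PERSPECTIVES

When the data ball is an $\ell_p$ ball of coefficients, the single constant $\mathbf{C}_{N-1}$ bounds the average performance in every dimension, and orthonormal bases show that the bound is sharp. For the Euclidean ball, bases that share all the constants $\mathbf{C}_K$ can have different limits of $Z/N$, and the orthonormal ones are not the best.

Several questions remain open.

- For the Euclidean ball and small $\varepsilon$, the best asymptotic ratio $\mathbb{E}Z/m_0$ lies between $1+2\cdot10^{-6}$ and $1.63$. We have not determined it, and the lower bound is too small to be of practical use.
- We do not know whether orthonormal bases can be beaten at every tolerance $\varepsilon\in(0,1)$.
- Proposition 1 relies on the Pythagorean theorem. It would be useful to have a substitute for the general fidelity norms of [9].

## APPENDIX

### A.1. Proof of Proposition 3

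We may take $A=\mathrm{I}_N$. Keep $X=RU$ and $f$ from the proof of Theorem 1. Then $Z$ is the largest $m$ such that the $m$ smallest $X_i^2$ have sum at most $R^2\tau^2$.

The variable $R\,\mathbb{E}R^{-1}$ has mean at least $1$ by Jensen's inequality, and its second moment is bounded by (9). So it tends to $1$ in probability. By (8) and $x^2=m_0^3/3$,

$$\frac{R^2\tau^2}N\to\frac{\beta^3}{12f(0)^2}\qquad\text{in probability}.$$

Let $Q$ be the quantile function of $|X_1|$. By the law of large numbers, the sum of the $\lfloor\beta'N\rfloor$ smallest $X_i^2$, divided by $N$, tends to $\int_0^{\beta'}Q^2$. This integral is continuous and strictly increasing in $\beta'$. Since $Q(v)\ge v/(2f(0))$, the equation

$$\int_0^{\beta'}Q(v)^2dv=\frac{\beta^3}{12f(0)^2}$$

has a unique solution $\beta'\le\beta$, and $Z/N\to\beta'$ in probability. Thus $\chi_p(\beta)=\beta'/\beta$. For $p=\infty$ we have $Q(v)=v/(2f(0))$. For every $p$ we have $Q(v)\sim v/(2f(0))$ as $v\to0$. The last two assertions follow.

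### A.2. Proof of Proposition 4

The marginals of $d$ of dimension one and two have densities that are even and smooth near $0$. Their values at $0$ are $\alpha(N-1)/\alpha(N)$ and $\alpha(N-2)/\alpha(N)=N/(2\pi)$.

The event $Z\ge1$ is the union of the slabs $|\langle b_i,d\rangle|\le\varepsilon\|b_i\|$. Their probabilities sum to $x+O(\varepsilon^3)$. The intersection of two slabs projects onto a rhombus of area $4\varepsilon^2/\sin\vartheta_{ij}$. An intersection of three has probability $O(\varepsilon^3)$, since the $b_i$ are independent. By inclusion and exclusion,

$$\mathbb{P}(Z\ge1)=x-\frac N{2\pi}\sum_{i<j}\frac{4\varepsilon^2}{\sin\vartheta_{ij}}+O(\varepsilon^3).$$

Each event $\|P_{\{i,j\}}d\|\le\varepsilon$ has probability $\frac N{2\pi}\pi\varepsilon^2+O(\varepsilon^4)$. The intersection of two of them lies in three slabs, and so does the event $Z\ge3$ for some triple of indices. Summing $\mathbb{P}(Z\ge m)$ over $m\ge1$ gives the formula.

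### A.3. Proof of Lemma 2

*Reduction to pairs and triangles.* Call a line *active* at $z$ if its distance to $z$ is less than $\sqrt2$. By (10), removing inactive lines does not change $\phi_{\mathcal L}(z)$.

Parallel lines of $\mathcal K$ are at least $2\sqrt3$ apart, so at most one line per direction is active. If three lines with indices $k_1,k_2,k_3$ are active, then $\sqrt3\,|k_1+k_2+k_3|<3\sqrt2$. Hence $k_1+k_2+k_3=\pm1$. Call a triple of lines, one per direction, a *small triangle* if its indices satisfy this relation.

For two crossing lines and for a small triangle $T$, put

$$\Delta_{\ell\ell'}=\phi_{\{\ell,\ell'\}}-\phi_\ell-\phi_{\ell'},\qquad\Delta_T=\phi_T-\sum_{\ell\in T}\phi_\ell-\sum_{\{\ell,\ell'\}\subset T}\Delta_{\ell\ell'}.$$

Each of these functions vanishes wherever one of its lines is inactive. Therefore, for every $\mathcal L\subset\mathcal K$,

$$\phi_{\mathcal L}=\sum_\ell\phi_\ell+\sum_{\{\ell,\ell'\}}\Delta_{\ell\ell'}+\sum_T\Delta_T,\tag{13}$$

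where the sums run over the lines, crossing pairs and small triangles of $\mathcal L$.

At most three $\phi_\ell(z)$ are nonzero, each is at most $\min\{1,\phi_{\mathcal K_n}(z)\}$, and $\phi_{\mathcal K_n}\le2$. So $|\Delta_n|\le2$. If $\Delta_n(z)\neq0$, two lines are active. Then $|\langle\nu_i,z\rangle|\le\sqrt3\,n$ for two values of $i$, which gives $\|z\|\le2\sqrt3\,n$.

All crossing pairs are congruent, and so are all small triangles. Put $I_2=\int\Delta_{\ell\ell'}$ and $I_3=\int\Delta_T$. The family $\mathcal K_n$ has $3n^2$ crossing pairs. To count the solutions of $k_1+k_2+k_3=1$, write $k_i=2j_i-n+1$ with $0\le j_i<n$. The equation becomes $j_1+j_2+j_3=3n/2-1$, which has

$$\binom{3n/2+1}2-3\binom{n/2+1}2=\frac34n^2$$

solutions. By symmetry there are $\frac32n^2$ small triangles, and

$$\int\Delta_n=\frac34n^2\,(4I_2+2I_3).\tag{14}$$

*Computation of $I_2$.* Consider two lines through the origin, at any angle. Let $Y=1-\operatorname{dist}(z,\ell)^2$, $Y'=1-\operatorname{dist}(z,\ell')^2$ and $W=(2-\|z\|^2)_+$. Then $\phi_{\{\ell,\ell'\}}=\max\{W,Y,Y'\}$, so

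$$\Delta_{\ell\ell'}=\big(\max\{W,Y\}-Y_+\big)+\big(\max\{W,Y'\}-Y'_+\big)-W-\big(\min\{Y,Y'\}-W\big)_+ .$$

The first three terms have compact support, and their integrals do not depend on the angle. For orthogonal lines, $W=(Y+Y')_+$, so both $\Delta_{\ell\ell'}$ and the last term vanish. Hence the first three integrals cancel, and

$$I_2=-\int\big(\min\{Y,Y'\}-W\big)_+ .$$

Let $s=\|z\|^2$ and let $\varphi\le\pi/2$ be the angle between $z$ and the farther line. The integrand is the positive part of $\min\{s\cos^2\varphi-1,\ 1-s\sin^2\varphi\}$. It vanishes if $\varphi\ge\pi/4$. Otherwise its graph in $s$ is a triangle with base $[\cos^{-2}\varphi,\sin^{-2}\varphi]$ and height $\cos2\varphi$. The area of this triangle is $2\cot^22\varphi$.

Our lines meet at the angle $\pi/3$. So $\varphi\ge\pi/6$, and each $\varphi\in(\pi/6,\pi/4)$ occurs on four rays. Since $dz=\frac12\,ds\,d\varphi$,

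$$I_2=-4\int_{\pi/6}^{\pi/4}\cot^22\varphi\,d\varphi=\frac\pi3-\frac2{\sqrt3}.\tag{15}$$

*Computation of $3I_2+2I_3$.* The full arrangement $\mathcal K$ is invariant under the lattice

$$\{v:\langle\nu_1,v\rangle,\langle\nu_2,v\rangle\in2\sqrt3\,\mathbb{Z}\},$$

whose cell has area $8\sqrt3$. Modulo this lattice there are three vertices, two small triangles, and lines of total length $12$.

On each line, consecutive vertices are at distance $2$. Hence $\operatorname{dist}(z,V)^2\le\operatorname{dist}(z,\bigcup\mathcal K)^2+1$, and (10) becomes

$$\phi_{\mathcal K}(z)=(2-\operatorname{dist}(z,V)^2)_+ .$$

Let $e,e'$ be unit directions of the two lines through a vertex. Because of its four neighbours, the Voronoi cell of this vertex lies in the translate of the rhombus

$$\Omega=\{z:|\langle z,e\rangle|\le1,\ |\langle z,e'\rangle|\le1\}.$$

This rhombus has area $8/\sqrt3$, one third of the cell area. So each Voronoi cell equals its rhombus. Integrating (13) over a period gives

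$$3\int_\Omega(2-\|z\|^2)_+\,dz=12\cdot\frac43+3I_2+2I_3.\tag{16}$$

The rhombus splits into eight right triangles, each having a leg of length $1$ issued from the center. Their angle at the center is $\pi/6$ for four of them and $\pi/3$ for the other four. On a ray at angle $\varphi$ from that leg,

$$\int_0^{1/\cos\varphi}(2-r^2)_+\,r\,dr=1-\frac14\big((1-\tan^2\varphi)_+\big)^2 .$$

A primitive of $(1-\tan^2\varphi)^2$ is $J(\varphi)=4\varphi-3\tan\varphi+\frac13\tan^3\varphi$. Therefore

$$\int_\Omega(2-\|z\|^2)_+\,dz=2\pi-J(\pi/6)-J(\pi/4)=\frac\pi3+\frac83+\frac{26\sqrt3}{27}.$$

By (16), $3I_2+2I_3=\pi+\frac{26\sqrt3}9-8$. Adding (15) gives $4I_2+2I_3=\gamma=0.03779\ldots$, and (14) completes the proof.

### A.4. Proof of Lemma 3

Put $\omega=nt$. For a line of index $k$, the inequality $e^{-v}\ge1-v$ gives

$$\mathbb{E}\phi_\ell(g/t)=\frac t{\sqrt{2\pi}}\int_{-1}^1(1-s^2)\,e^{-t^2(\sqrt3k+s)^2/2}ds\ge c_0t\Big(1-\frac{t^2}2\Big(3k^2+\frac15\Big)\Big).$$

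The mean of $3k^2$ over the odd $k$ with $|k|<n$ is $n^2-1$. Hence

$$\sum_{\ell\in\mathcal K_n}\mathbb{E}\phi_\ell(g/t)\ge3c_0\omega\Big(1-\frac{\omega^2}2\Big).$$

By Lemma 2 and $0\le1-e^{-v}\le v$ for $v\ge0$,

$$\mathbb{E}\Delta_n(g/t)\ge\frac{t^2}{2\pi}\Big(\frac34\gamma n^2-t^2\int_{\|z\|\le2\sqrt3n}\|z\|^2dz\Big)=\frac{3\gamma}{8\pi}\omega^2-36\,\omega^4 .$$

We have $\gamma/(8\pi c_0)>0.0028$ and $12/c_0<23$. Adding the two estimates,

$$\frac{\mathbb{E}\phi_{\mathcal K_n}(g/t)}{3c_0\omega}\ge1+0.0028\,\omega-\frac{\omega^2}2-23\,\omega^3 .$$

Since $t\le10^{-4}$, some even $n\ge2$ satisfies $|\omega-0.0028|\le10^{-4}$. For this $n$,

$$0.0028\,\omega-\frac{\omega^2}2=\frac{0.0028^2-(\omega-0.0028)^2}2\ge3.915\cdot10^{-6},\qquad23\,\omega^3<0.57\cdot10^{-6}.$$

The difference exceeds $\eta$, which proves the lemma.
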